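\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumerate,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

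\title{A proof that convexity does not remove\\ the curse of dimensionality for a semilinear heat\\ equation with a strong gradient nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks and nonlinear Monte Carlo methods approximate several classes of semilinear heat equations at a cost which is polynomial in the dimension and the reciprocal accuracy. For the Hamilton--Jacobi--Bellman equations of stochastic control, whose nonlinearity may grow with the dimension, convexity is the natural hypothesis under which to expect the same. We show that it is not sufficient. We study the equation $\partial_tu=\Delta u-d^{\delta}\|\nabla u\|_\infty$ on $[0,1]\times\R^d$, for any fixed $\delta\in(0,1]$, with convex $1$-Lipschitz initial values. If either term on the right-hand side is deleted, point values of the solution can be approximated with polynomially many evaluations of the initial value. With both terms present, we prove that every randomized algorithm needs $2^{d^{\Omega(1)}}$ evaluations to reach a certain inverse polynomial accuracy. We also construct such initial values which rectified networks approximate at polynomial size, and whose solutions can be approximated in $L^2([0,1]^d)$ by networks with polynomially many, at most exponentially large, parameters if and only if $\PSPACE\subseteq\Ppoly$. The proofs encode an interactive proof system in a single convex initial value.
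\end{abstract}

{\small\noindent\emph{AMS 2020 subject classification:} 65Y20, 68T07, 93E20, 35K58, 68Q17.\\
\emph{Key words and phrases:} curse of dimensionality, semilinear heat equations, convex stochastic control, deep neural networks, lower bounds, interactive proofs.}

\tableofcontents

\section{Introduction}

Hutzenthaler, Jentzen, Kruse, and Nguyen \cite{HJKN} proved that the equation $\partial_tu=\Delta u+f(u)$ with a Lipschitz nonlinearity preserves approximability by deep neural networks (DNNs) whose size is polynomial in the dimension $d$ and the reciprocal accuracy $\varepsilon^{-1}$. Their networks realize the multilevel Picard approximations of \cite{HJKNW}. The theorem has since been extended to other diffusions, error criteria, and architectures; see, e.g., \cite{CHW,AJKP,MS}. As in these works, we speak of the \emph{curse of dimensionality} when no such polynomial bound holds.

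A principal motivation for this theory is stochastic optimal control, where the nonlinearity depends on the gradient. Results for restricted gradient dependence can be found in \cite{HJK,Res}, and polynomial tractability for gradient-dependent Lipschitz nonlinearities is the subject of the recent preprint \cite{NMC}. In a control problem the Lipschitz constant is the maximal speed of the controller. This speed has to grow with $d$ if the control is to compete with the noise in many coordinates at once. Some structure is then needed, since the problem otherwise contains global optimization. The natural candidate is convexity. Consider the partial differential equation (PDE)
\begin{equation}\label{pde}
\partial_tu=\Delta u-\lambda\|\nabla u\|_\infty,\qquad u(0,\cdot)=g,
\end{equation}
with $\lambda>0$ and a Lipschitz function $g\colon\R^d\to\R$. It has a unique continuous viscosity solution $u=u^{\lambda,g}$ of at most polynomial growth, and
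\begin{equation}\label{control}
u^{\lambda,g}(t,x)=\inf_{\alpha}\,\E\Big[g\Big(x+\lambda\int_0^t\alpha_s\,ds+B_t\Big)\Big].
\end{equation}
Here $B/\sqrt2$ is a standard Brownian motion and $\alpha$ ranges over the progressively measurable processes with $\|\alpha_s\|_1\le1$; see, e.g., \cite[Chapter 4]{Pham}. If $g$ is convex, then \eqref{control} is a convex minimization problem and $u(t,\cdot)$ is a convex function.

For convex $g$, three neighbors of \eqref{pde} can be solved with polynomially many evaluations of $g$. Without the nonlinearity, the Monte Carlo method applies. Without the Laplacian, $u(t,x)$ is the minimum of $g$ over a convex body (see \cite{NY}, and \cite{DO} for numerical methods of this kind). With $\|\nabla u\|_2^2$ in place of $\|\nabla u\|_\infty$, the Cole--Hopf transformation leads to the integration of a log-concave function (see \cite{LV}).

The main results of this article, Theorems~\ref{thm:alg} and~\ref{thm:net} below, show that \eqref{pde} itself is intractable. The following theorem is a special case of them. We use fully connected feedforward networks with the rectifier activation, as in \cite{HJKN}. For a network $\Psi$ we write $\cR(\Psi)$ for the function it realizes and $\mathcal P(\Psi)$ for its number of parameters. Its \emph{size} is
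\[
\cS(\Psi)=\mathcal P(\Psi)+\ln\bigl(1+\text{largest absolute value of a parameter of }\Psi\bigr).
\]
Polynomial size thus allows exponentially large weights. Lipschitz constants refer to the Euclidean norm $\|\cdot\|$ unless we say otherwise.

\begin{theorem}\label{thm:intro}
Let $\delta\in(0,1]$ and $\lambda_d=d^\delta$ for $d\in\N$. Then there exists $\kappa\in(1,\infty)$ such that the following statements hold.
\begin{enumerate}[(i)]
\item Let $d\ge\kappa$. Let $A$ be a randomized algorithm which evaluates $g$ and its subdifferential at fewer than $2^{d^{1/\kappa}}$ adaptively chosen points. Then there exists a convex $1$-Lipschitz $g\colon\R^d\to\R$ with
\[
\P\bigl(|A(g)-u^{\lambda_d,g}(1,0)|\ge d^{-\kappa}\bigr)\ge\tfrac12 .
\]
\item There exist convex $1$-Lipschitz functions $g_d\colon\R^d\to\R$ and networks $\mathfrak g_{d,\varepsilon}$, $d\in\N$, $\varepsilon\in(0,1]$, with
\begin{equation}\label{data}
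|g_d(0)|\le\kappa d^\kappa,\qquad \sup_{x\in\R^d}|g_d(x)-(\cR(\mathfrak g_{d,\varepsilon}))(x)|\le\varepsilon,\qquad \cS(\mathfrak g_{d,\varepsilon})\le\kappa d^\kappa\varepsilon^{-\kappa},
\end{equation}
for which the following assertion is equivalent to $\PSPACE\subseteq\Ppoly$: there exist $\eta\in(0,\infty)$ and networks $\Psi_{d,\varepsilon}$, $d\in\N$, $\varepsilon\in(0,1]$, with
\begin{equation}\label{goal}
\cS(\Psi_{d,\varepsilon})\le\eta d^\eta\varepsilon^{-\eta},\qquad
\Big[\int_{[0,1]^d}|u^{\lambda_d,g_d}(1,x)-(\cR(\Psi_{d,\varepsilon}))(x)|^2\,dx\Big]^{1/2}\le\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

Item (i) is unconditional. It shows that no method for gradient-dependent nonlinearities which accesses $g$ through evaluations can have a cost that is also polynomial in the Lipschitz constant, even for convex control problems. The inclusion in Item (ii) says that every problem solvable in polynomial space has Boolean circuits of polynomial size. It is widely believed to be false, and it would collapse the polynomial hierarchy (see \cite{AB}). Since Item (ii) is an equivalence, the complexity hypothesis cannot be weakened. Our results require $\lambda$ to grow with $d$, although a power of $\ln d$ already rules out polynomially many evaluations (Remark~\ref{rem}). We do not optimize the exponents, and we make no claim for the nonlinearity $\|\nabla u\|_2$ or for networks with larger than exponential weights.

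The earlier lower bounds known to us are of a different kind. Hutzenthaler and Nguyen \cite{HN} show that one particular method, the multilevel Picard method, fails for a control problem. The bounds in \cite{CT,Bell} concern general Bellman equations, and the $\PSPACE$-hardness results of Papadimitriou \cite{Pap} concern discrete decisions. Closest to our question is multistage stochastic programming. Shapiro and Nemirovski \cite{SN} argue, from the growth of scenario trees, that multistage programs should in general be intractable. Dyer and Stougie \cite{DS} prove $\PSPACE$-hardness when the law of the noise may depend on the decisions. In \eqref{control} the noise is additive, nothing depends on time, and there is no running cost. We are not aware of an earlier superpolynomial lower bound for all randomized algorithms for a convex problem of this form.

The proof has three ideas. First, the controller plays the prover in an interactive proof whose messages range over a set of polynomial size. It may therefore choose a \emph{distribution} of messages, and a convex penalty for inconsistent distributions is sound. Second, the cost in \eqref{control} sees only the final position, whereas the verifier's challenges have to be read from the path of $B$. We let $g$ reward the controller for predicting the final position, which makes it record the path truthfully. Third, messages must be committed before the challenges are drawn, although \eqref{pde} is autonomous. We obtain a clock from a complex martingale whose modulus is a strictly increasing deterministic function of time. A controller who predicts this martingale truthfully stamps each of its actions with the correct time.

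Several tools are borrowed. The interactive proof is that of Lund et al.\ \cite{LFKN} and Shamir \cite{Sha92}, in the version of Shen \cite{Shen}. The hard instances for Item (i) iterate Shamir's secret sharing \cite{Sha79}. The quadratic scoring rule is due to Brier \cite{Brier} and was brought into interactive proofs by Azar and Micali \cite{AM}. We also use sup-convolution \cite{LL} and a standard reduction from the worst case to the average case \cite{Lip,BFNW}.

Section~\ref{sec:trees} introduces the convex penalty and two families of hard instances. Section~\ref{sec:embed} turns an instance into a convex initial value and approximates it by DNNs. Section~\ref{sec:main} deduces the main results.

\section{A convex penalty for interactive proofs}\label{sec:trees}

\subsection{Setting}

\begin{setting}\label{set:tree}
Let $n\in\N\cap[2,\infty)$, let $q\le36n$ be the smallest prime with $q\ge18n$, let $\F$ be the field with $q$ elements, and let $\cM$ be the set of the $q^4$ univariate polynomials over $\F$ of degree at most $3$. A \emph{tree} consists of a value $s_v\in\F$ for every word $v$ over $\F$ of length at most $n$, and of a polynomial $p_v\in\cM$ and a map $T_v\colon\cM\to\F$ for every word $v$ of length less than $n$, such that
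\begin{equation}\label{tree}
T_v(p_v)=s_v\qquad\text{and}\qquad p_v(a)=s_{va}\quad\text{for all }a\in\F .
\end{equation}
We call $s_\emptyset$ the \emph{root}, the values $s_r$, $r\in\F^n$, the \emph{leaves}, and the maps $T_v$ the \emph{tests}. For $r\in\F^n$ let $r^j=(r_1,\dots,r_j)$. Standard unit vectors are denoted by $e_a$. For $r\in\F^n$ and $\pi=(\pi_1,\dots,\pi_n)\in(\R^{\cM})^n$ define vectors in $\R^\F$ by $\mu_0=e_0$, $\nu_{n+1}=e_{s_r}$, and
\[
\mu_j(a)=\sum_{p\in\cM\colon p(r_j)=a}\pi_j(p),\qquad
\nu_j(a)=\sum_{p\in\cM\colon T_{r^{j-1}}(p)=a}\pi_j(p)\qquad(1\le j\le n).
\]
With $\pi^-$ the coordinatewise negative part of $\pi$, let
\[
P_r(\pi)=\sum_{j=0}^n\|\mu_j-\nu_{j+1}\|_1+2\|\pi^-\|_1,\qquad P_*(\pi)=4\max\{\|\pi\|_1-n,0\}.
\]
\end{setting}

The penalty $P_r$ checks the claim that the root is $0$. It depends on the tree only through the tests and the single leaf $s_r$. The functions $P_r$ and $P_*$ are convex and $4$-Lipschitz with respect to $\|\cdot\|_1$, and
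\begin{equation}\label{floor}
0\le P_r(\pi)\le2+4\|\pi\|_1\le P_*(\pi)+5n .
\end{equation}

\subsection{Completeness and soundness}

\begin{lemma}[The penalty detects the root]\label{lem:sound}
Assume Setting~\ref{set:tree} and fix a tree.
\begin{enumerate}[(i)]
\item If $s_\emptyset=0$, $r\in\F^n$, and $\pi_j=e_{p_{r^{j-1}}}$ for all $j$, then $P_r(\pi)=P_*(\pi)=0$.
\item Let $s_\emptyset\ne0$ and let $(\cG_j)_{0\le j\le n}$ be a filtration. For $1\le j\le n$ let $\pi_j$ be bounded and $\cG_{j-1}$-measurable, and let $r_j$ be $\cG_j$-measurable with $\P(r_j=a\,|\,\cG_{j-1})\le2/q$ for all $a\in\F$. Then $\E[P_r(\pi)]\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Write $s_j=s_{r^j}$. In the situation of (i) we have $\pi\ge0$ and $\|\pi\|_1=n$, and \eqref{tree} gives $\mu_j=e_{s_j}=\nu_{j+1}$ for all $j$. This proves (i).

For (ii), note that replacing $\pi$ by its positive part changes each of $\mu_j$ and $\nu_j$ by at most $\|\pi_j^-\|_1$. It therefore does not increase $P_r(\pi)$, and we may assume $\pi\ge0$. Then $\mu_j$ and $\nu_j$ both have mass $\|\pi_j\|_1$, and $\mu_0$ has mass $1$. Hence $\|\pi_j\|_1\le1+P_r(\pi)$ for all $j$.

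The polynomial $p_{r^{j-1}}$ is $\cG_{j-1}$-measurable, and every other element of $\cM$ agrees with it at no more than three points. Together with \eqref{tree} this yields
\[
\E[\mu_j(s_j)\,|\,\cG_{j-1}]\le\pi_j(p_{r^{j-1}})+\tfrac6q\|\pi_j\|_1\le\nu_j(s_{j-1})+\tfrac6q\|\pi_j\|_1 .
\]
Since $\mu_0(s_0)=0$ and $\nu_{n+1}(s_n)=1$, we have
\[
1=\sum_{j=0}^n\bigl(\nu_{j+1}(s_j)-\mu_j(s_j)\bigr)+\sum_{j=1}^n\bigl(\mu_j(s_j)-\nu_j(s_{j-1})\bigr).
\]
Taking expectations and using $6n/q\le1/3$ we obtain $1\le\E[P_r(\pi)]+\frac13(1+\E[P_r(\pi)])$. This proves (ii).
\end{proof}

\subsection{Two families of trees}

\begin{lemma}[Trees whose leaves hide the root]\label{lem:hide}
Assume Setting~\ref{set:tree}. For $s\in\F$ define a random tree by $s_\emptyset=s$, $T_v(p)=p'(0)$, $p_v(X)=b_v+s_vX$, and $s_{va}=p_v(a)$, where the $b_v$ are independent and uniform on $\F$. Then for every $Q\subseteq\F^n$ with $|Q|<2^n$ the law of $(s_r)_{r\in Q}$ does not depend on $s$.
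\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We keep $\F$ fixed and use induction on the depth $n$. For depth $0$ the set $Q$ is empty. For the induction step, condition on $b_\emptyset$. The subtrees below the children of the root are then independent. At most one of them contains $2^{n-1}$ or more elements of $Q$. By the induction hypothesis, the law of the observed leaves in each of the other subtrees does not depend on the root of that subtree. The conditional law of $(s_r)_{r\in Q}$ thus depends on $(s,b_\emptyset)$ only through one value $b_\emptyset+sa$, where $a$ is determined by $Q$. This value is uniform on $\F$ for every $s$.
\end{proof}

A \emph{forest} is a family of trees indexed by $\sigma\in\{0,1\}^n$. We write $s_v^\sigma$, $p_v^\sigma$, $T_v^\sigma$ for its data. A forest has \emph{circuit size} at most $\Sigma$ if the maps $(\sigma,v,p)\mapsto T_v^\sigma(p)$ and $(\sigma,r)\mapsto s_r^\sigma$, $r\in\F^n$, are computed by a Boolean circuit of size at most $\Sigma$. The next lemma is the protocol of \cite{Shen}, arranged so that all messages have bounded degree.

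\begin{lemma}[Forests for polynomial space]\label{lem:shen}
For every language $\mathcal L\in\PSPACE$ there exists $b\in\N$ such that for all integers $k\ge2$ and $n\ge k^b$ there is a forest of circuit size at most $n^b$ in which $s^\sigma_\emptyset=1$ if $(\sigma_1,\dots,\sigma_k)\in\mathcal L$ and $s^\sigma_\emptyset=0$ otherwise.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shen}]
From $(\sigma_1,\dots,\sigma_k)$ one computes in polynomial time a closed prenex Boolean formula, with matrix in conjunctive normal form, which is true if and only if the word belongs to $\mathcal L$ (see \cite[Chapter 4]{AB}). We may assume that each variable occurs at most three times. To achieve this, replace the occurrences of a variable $X$ by new innermost existential variables $X^{(1)},\dots,X^{(l)}$, and add the clauses of the implication cycle $X\to X^{(1)}\to\dots\to X^{(l)}\to X$.

Let $X_1,\dots,X_m$ be the variables. Replacing $\neg a$ by $1-a$, $a\wedge a'$ by $aa'$, and $a\vee a'$ by $1-(1-a)(1-a')$ turns the matrix into a polynomial $A_n\in\F[X_1,\dots,X_m]$ of degree at most $3$ in each variable. For a polynomial $A$ and a variable $X_i$ let $A|_0$ and $A|_1$ be the restrictions to $X_i=0$ and $X_i=1$. Consider the operations
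\begin{equation}\label{ops}
L_iA=(1-X_i)A|_0+X_iA|_1,\qquad\forall_iA=A|_0\,A|_1,\qquad\exists_iA=1-(1-A|_0)(1-A|_1).
\end{equation}
Starting from $A_n$, apply the quantifiers of the formula from the innermost to the outermost, and apply $L_1,\dots,L_m$ before each of them. For large $b$ this takes $m(m+1)\le n$ operations. Append copies of $L_1$ until there are $n$ operations, and call the successive results $A_{n-1},\dots,A_0$. The operation $L_i$ preserves the values at Boolean points and does not increase any degree, and quantifiers are applied to multilinear polynomials only. Hence each $A_j$ has degree at most $3$ in each variable, and $A_0$ is the constant truth value of the formula.

Let $i(j)$ be the index of the variable used to pass from $A_j$ to $A_{j-1}$. Put $\xi^\emptyset=0\in\F^m$. For a word $v$ of length $j-1$ let $\xi^{va}$ be $\xi^v$ with coordinate $i(j)$ replaced by $a$. Let $p_v$ be the polynomial in $X_{i(j)}$ obtained from $A_j$ by fixing the other variables as in $\xi^v$. Let $T_v(p)$ be the relevant expression in \eqref{ops}, with $p(0)$, $p(1)$, $\xi^v_{i(j)}$ in place of $A|_0$, $A|_1$, $X_i$. Then \eqref{tree} holds with $s_v=A_{|v|}(\xi^v)$. The tests and the leaves $A_n(\xi^r)$ can be computed in time polynomial in $n$. Enlarging $b$ gives the bound on the circuit size.
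\end{proof}

\section{Convex initial values which encode forests}\label{sec:embed}

\subsection{Setting}

In this section $\poly(n)$ stands for a number which depends only on $n$ and is at most $n^C$ for a universal constant $C$. For $\lambda\ge n$ the symbol $\poly(\lambda)$ stands for a number which depends only on $(n,\lambda)$ and is at most $\lambda^C$. In particular, these numbers do not depend on the forest. The map $\clip_R$ projects each coordinate onto $[-R,R]$. A real function $F$ on a Euclidean space is called \emph{$C$-regular} if $|F(0)|\le C$ and $|F(x)-F(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$ for all $x,x'$.

\begin{setting}\label{set:embed}
Assume Setting~\ref{set:tree}, fix a forest, let $t_j=j/(n+1)$ for $0\le j\le n$, and let
\[
\omega=\frac1{2q(n+1)},\qquad\gamma=\frac{\omega}{400n^2},\qquad\Lambda=\frac{20n}{\gamma^2},\qquad h=\frac1{640\Lambda n},\qquad R=100\Lambda .
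\]
For $z\in\R^{2n}$ let $k(z)=(\lfloor z_i/\omega\rfloor)_{i\le2n}$. For $k\in\Z^{2n}$ let $Q_k=\prod_{i=1}^{2n}[\omega k_i+\gamma,\omega(k_i+1)-\gamma]$, and let $P_k$ be the penalty $P_r$ of the tree with index $\sigma$, where $\sigma_i=\mathbf 1_{\{\omega k_i\ge1/2\}}$ and $r_i=k_{n+i}\bmod q$ for $1\le i\le n$. For $w=(w_0,\dots,w_n)\in\R^{n+1}$ let
\[
\overline w=(w_1,\dots,w_n,w_0,\dots,w_0)\in\R^{2n},\qquad\sigma(w)=(\mathbf 1_{\{w_i\ge1/2\}})_{1\le i\le n}.
\]
Let $N=nq^4+2n$. For $v=(\pi,z)\in(\R^\cM)^n\times\R^{2n}=\R^N$ let
\begin{align}
\Theta(v)&=\max\Big\{P_*(\pi),\ \sup_{k\in\Z^{2n}}\big[P_k(\pi)-\Lambda\dist(z,Q_k)^2\big]\Big\},\label{theta}\\
F(v,w)&=\Theta(v)+2\Lambda\|z-\overline w\|^2+2\Lambda\|\overline w\|^2 .\label{F}
\end{align}
Assign a \emph{deadline} $\tau_i$ to each coordinate $v_i$ of $v$ as follows: for $1\le j\le n$ the coordinates of $\pi_j$ have deadline $t_{j-1}$, the coordinate $z_j$ has deadline $0$, and $z_{n+j}$ has deadline $t_j$. Let
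\[
E=\{w\in[0,1]^{n+1}\colon\dist(w_i,\omega\Z)\ge\gamma\text{ for all }1\le i\le n\}.
\]
Finally, let $w\in E$, let $(\cF_t)_{t\in[0,1]}$ be a filtration, and let $W=(W^0,\dots,W^n)$ be a process such that $(W-w)/\sqrt2$ is a standard $(\cF_t)$-Brownian motion.
\end{setting}

The vector $z$ is the controller's record of the starting point and of the challenges. The function $F$ is convex. Indeed, $\|z\|^2-\dist(z,Q_k)^2=\max_{z'\in Q_k}(2\langle z,z'\rangle-\|z'\|^2)$, so $\Theta(v)+\Lambda\|z\|^2$ is a supremum of convex functions, and
\[
F(v,w)=\big(\Theta(v)+\Lambda\|z\|^2\big)+\Lambda\|z-2\overline w\|^2 .
\]
Since $\Lambda(\gamma/2)^2=5n$, inequality \eqref{floor} shows that a term in \eqref{theta} with $\dist(z,Q_k)\ge\gamma/2$ is at most $P_*(\pi)$. As $\dist(z,Q_k)\ge\gamma$ for $k\ne k(z)$, it follows that
\begin{equation}\label{local}
\Theta(\pi,z')=\max\big\{P_*(\pi),\,P_{k(z)}(\pi)-\Lambda\dist(z',Q_{k(z)})^2\big\}\qquad\text{whenever }\|z'-z\|\le\gamma/2 .
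\end{equation}
For the same reason the distance in \eqref{theta} can be replaced by its minimum with $\gamma/2$. Hence $\Theta$ is $\poly(n)$-Lipschitz and $F$ is $\poly(n)$-regular.

\subsection{Recording the noise through a terminal cost}

\begin{lemma}[A convex problem with deadlines]\label{lem:record}
Assume Setting~\ref{set:embed}. There is a quadratic polynomial $\beta_1$ on $\R^{n+1}$, which depends only on $n$ and has coefficients bounded by $\poly(n)$, such that the following statements hold.
\begin{enumerate}[(i)]
\item If $s_\emptyset^{\sigma(w)}=0$, then there is a random vector $V$ in $[-R,R]^N$ such that each $V_i$ is $\cF_{\tau_i}$-measurable and $\E[F(V,W_1)]\le\beta_1(w)+0.02$.
\item If $s_\emptyset^{\sigma(w)}\ne0$, then $\E[F(V,W_1)]\ge\beta_1(w)+0.4$ for every bounded random vector $V$ such that each $V_i$ is $\cF_{\tau_i+2h}$-measurable.
\end{enumerate}
\end{lemma}

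\begin{proof}[Proof of Lemma~\ref{lem:record}]
Throughout this proof let $z^*=(w_1,\dots,w_n,W^0_{t_1},\dots,W^0_{t_n})$, $k^*=k(z^*)$, and $r_j=k^*_{n+j}\bmod q$. Since $1/2\in\omega\Z$, the function $P_{k^*}$ is the penalty $P_r$ of the tree with index $\sigma(w)$. Let
\[
\beta_1(w)=2\Lambda\,\E\|z^*-\overline{W_1}\|^2+2\Lambda\,\E\|\overline{W_1}\|^2 .
\]
The first term does not depend on $w$, and the second is $2\Lambda(\|\overline w\|^2+4n)$.

For (i), let $V=(\pi,z)$, where $z=\clip_R(z^*)$ and $\pi$ is as in Lemma~\ref{lem:sound}(i). This vector meets the deadlines. If $z=z^*$, then $\Theta(V)=0$ by \eqref{local}. In any case $\Theta(V)\le5n$ by \eqref{floor}. The bounds $\E|W^0_t|^2\le3$ and $\E|W^0_t|^4\le25$ give $\P(z\ne z^*)\le3n/R^2$ and $\E\|z-z^*\|^2\le25n/R^2$. By the independence of increments, $\E\|z-\overline{W_1}\|^2=\E\|z-z^*\|^2+\E\|z^*-\overline{W_1}\|^2$. Therefore
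\[
\E[F(V,W_1)]\le\beta_1(w)+(15n^2+50\Lambda n)/R^2\le\beta_1(w)+0.02 .
\]

For (ii), let $V=(\pi,z)$ and $z^h=(W^1_{2h},\dots,W^n_{2h},W^0_{t_1+2h},\dots,W^0_{t_n+2h})$. The independence of increments gives $\E\|z^h-z^*\|^2=8nh$ and
\[
\E\|z-\overline{W_1}\|^2=\E\|z-z^h\|^2+\E\|z^*-\overline{W_1}\|^2-8nh .
\]
Moreover, $2\,\E\|z-z^h\|^2\ge\E\|z-z^*\|^2-16nh$. Since $32\Lambda nh=0.05$, we obtain
\begin{equation}\label{score}
\E[F(V,W_1)]\ge\beta_1(w)+\E\big[\Theta(V)+\Lambda\|z-z^*\|^2\big]-0.05 .
\end{equation}
If $z^*\in Q_{k^*}$, then $\Theta(V)+\Lambda\|z-z^*\|^2\ge P_{k^*}(\pi)$ by \eqref{theta}. In any case $\Theta(V)\ge P_*(\pi)\ge P_{k^*}(\pi)-5n$. Hence
\begin{equation}\label{score2}
\E\big[\Theta(V)+\Lambda\|z-z^*\|^2\big]\ge\E[P_{k^*}(\pi)]-5n\,\P(z^*\notin Q_{k^*}).
\end{equation}

A unimodal probability density $\varphi$ satisfies $\sum_{m\in\Z}\varphi(x+ml)\le1/l+\sup\varphi$ for all $x\in\R$, $l>0$. Thus a Gaussian variable $\xi$ with variance at least $1/(n+1)$ satisfies, for every interval $I$,
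\begin{equation}\label{gauss}
\P(\xi\in I+l\Z)\le|I|\,(1/l+n+1).
\end{equation}
With $|I|=2\gamma$ and $l=\omega$, this and $w\in E$ give $\P(z^*\notin Q_{k^*})\le4n\gamma/\omega=1/(100n)$. Next let $\cG_j=\cF_{t_j+2h}$. Given $\cG_{j-1}$, the variable $W^0_{t_j}$ is Gaussian with variance $2/(n+1)-4h\ge1/(n+1)$. So \eqref{gauss} with $|I|=\omega$ and $l=q\omega$ gives $\P(r_j=a\,|\,\cG_{j-1})\le2/q$. Lemma~\ref{lem:sound}(ii) now shows that $\E[P_{k^*}(\pi)]\ge1/2$. Inserting both estimates into \eqref{score} and \eqref{score2} proves (ii).
\end{proof}

\subsection{A martingale clock}

We now remove the deadlines. For a finite set $\cI$, an \emph{allocation} is an $(\cF_t)$-progressively measurable process $\alpha$ with values in $\{y\in[0,\infty)^{\cI}\colon\|y\|_1=1\}$.

\begin{lemma}[Deadlines from a terminal cost]\label{lem:clock}
Assume Setting~\ref{set:embed}. There are a set $\cI$ with $|\cI|\le\poly(n)$, a linear map $\mathbf v\colon\R^\cI\to\R^N$, a convex function $S\colon\R^\cI\times\R\to\R$, a number $M\in[1,\poly(n)]$, and a quadratic polynomial $\beta_2$ with coefficients bounded by $\poly(n)$, all depending only on $n$, with the following properties. The function
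\begin{equation}\label{G}
G(y,w')=F(\mathbf v(y),w')+M\,S(y,w_0'),\qquad(y,w')\in\R^\cI\times\R^{n+1},
\end{equation}
is convex and $\poly(n)$-regular. The infimum $J(w)$ of $\E[G(\int_0^1\alpha_t\,dt,W_1)]$ over all allocations $\alpha$ satisfies
\[
J(w)\le\beta_2(w)+0.04\quad\text{if }s_\emptyset^{\sigma(w)}=0,\qquad J(w)\ge\beta_2(w)+0.39\quad\text{if }s_\emptyset^{\sigma(w)}\ne0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
\emph{Step 1: the construction.} The number $M$ is fixed in Step 3. Let $K=50M$ and $\rho=(100M)^{-1/2}$. Let $\mathcal Z$ be the set of points of $\rho\Z+\ii\rho\Z$ in the closed unit disc of $\mathbb C$, and let $\cI=\mathcal Z\times\{-N,\dots,N\}$. In a pair $(\zeta,a)\in\cI$, the entry $\zeta$ serves as a time stamp and $a$ as an action. For $y\in\R^\cI$ and $1\le i\le N$ let
\begin{gather}
\mathbf v_i(y)=\frac{RN}h\sum_{\zeta\in\mathcal Z\colon|\zeta|\le e^{\tau_i+h-1}}\big(y(\zeta,i)-y(\zeta,-i)\big),\qquad m(y)=\sum_{(\zeta,a)\in\cI}\zeta\,y(\zeta,a),\notag\\
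S(y,x)=\frac12\sum_{(\zeta,a)\in\cI}|\zeta|^2y(\zeta,a)+\big|m(y)-Ke^{\ii x}\big|-K+\frac K2x^2 .\label{S}
\end{gather}
The modulus in \eqref{S} is the supremum of $\re(\bar\vartheta\,m(y))-K\re(\bar\vartheta e^{\ii x})$ over $|\vartheta|=1$. Each of these functions becomes convex when $Kx^2/2$ is added. Hence $S$ and $G$ are convex.

\emph{Step 2: the cost of a wrong time stamp.} Let
\[
Z_t=\E\big[e^{\ii W_1^0}\,\big|\,\cF_t\big]=e^{t-1}e^{\ii W^0_t},\qquad\text{so that }|Z_t|=e^{t-1}.
\]
For an allocation $\alpha$ let $y=\int_0^1\alpha_t\,dt$ and
\[
\cE(\alpha)=\E\int_0^1\sum_{(\zeta,a)\in\cI}\alpha_t(\zeta,a)\,|\zeta-Z_t|^2\,dt .
\]
Since $|m(y)|\le1=|Z_1|$, we have $0\le|m(y)-KZ_1|-K+\re(\overline{m(y)}Z_1)\le1/(2K)$. Conditioning on $\cF_t$ under the time integral gives
\begin{align*}
\E\Big[\frac12\sum_{\zeta,a}|\zeta|^2y(\zeta,a)-\re(\overline{m(y)}Z_1)\Big]
&=\E\int_0^1\sum_{\zeta,a}\alpha_t(\zeta,a)\Big(\frac{|\zeta|^2}2-\re(\bar\zeta Z_t)\Big)dt\\
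&=\frac{\cE(\alpha)}2-\frac{1-e^{-2}}4 .
\end{align*}
Let $\beta_0(w)=\frac K2(w_0^2+2)-\frac14(1-e^{-2})$ and $\beta_2=\beta_1+M\beta_0$. We have shown that
\begin{equation}\label{clock}
0\le\E[M\,S(y,W^0_1)]-M\beta_0(w)-\tfrac M2\cE(\alpha)\le0.01 .
\end{equation}

\emph{Step 3: the lower bound.} Let $\alpha$ be an allocation, $V=\mathbf v(y)$, and $\widetilde V_i=\mathbf v_i(\int_0^{\tau_i+2h}\alpha_t\,dt)$. Then $\widetilde V_i$ is $\cF_{\tau_i+2h}$-measurable. Each element of $\cI$ contributes to at most one coordinate of $\mathbf v$, so $V$, $\widetilde V$, and $V-\widetilde V$ have $\ell^1$-norm at most $RN/h$. If $t>\tau_i+2h$ and $|\zeta|\le e^{\tau_i+h-1}$, then $|\zeta-Z_t|\ge|Z_t|-|\zeta|\ge h/e$. Therefore
\[
\E\|V-\widetilde V\|_1\le\frac{RN}h\cdot\frac{e^2}{h^2}\,\cE(\alpha),\qquad\E\|V-\widetilde V\|^2\le\frac{e^2R^2N^2}{h^4}\,\cE(\alpha).
\]
The regularity of $F$ and the Cauchy--Schwarz inequality give
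\[
\E|F(V,W_1)-F(\widetilde V,W_1)|\le C_1\sqrt{\cE(\alpha)}
\]
with a number $C_1\in[1,\poly(n)]$ which does not depend on $M$, $K$, or $\rho$. We fix $M=50C_1^2$. Then $|\cI|\le\poly(n)$, and $G$ is $\poly(n)$-regular. If $s_\emptyset^{\sigma(w)}\ne0$, then Lemma~\ref{lem:record}(ii), applied to $\widetilde V$, and \eqref{clock} yield
\[
\E[G(y,W_1)]\ge\beta_2(w)+0.4+\tfrac M2\cE(\alpha)-C_1\sqrt{\cE(\alpha)}\ge\beta_2(w)+0.4-\frac{C_1^2}{2M}=\beta_2(w)+0.39 .
\]

\emph{Step 4: the upper bound.} Let $s_\emptyset^{\sigma(w)}=0$ and take $V$ from Lemma~\ref{lem:record}(i). Let $\zeta_t\in\mathcal Z$ be obtained by rounding the real and imaginary parts of $Z_t$ towards zero. Then $|\zeta_t|\le e^{t-1}$ and $|\zeta_t-Z_t|^2\le2\rho^2$. For each $i$ with $t\in[\tau_i,\tau_i+h]$, let $\alpha_t$ put the mass $|V_i|/(RN)$ on $(\zeta_t,i)$ if $V_i\ge0$, and on $(\zeta_t,-i)$ otherwise. These masses add up to at most $1$, and $\alpha_t$ puts the remaining mass on $(\zeta_t,0)$. This defines an allocation with $\mathbf v(y)=V$ and $\frac M2\cE(\alpha)\le M\rho^2=0.01$. By \eqref{clock} its cost is at most $\beta_2(w)+0.04$.
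\end{proof}

\subsection{Representation of the roots by solutions of the PDE}

\begin{proposition}\label{prop:embed}
There is a universal constant $a\in\N$ with the following property. Let $n\ge2$, $d\ge n^a$, and $\lambda\ge n^a$. For $x\in\R^d$ let $x'\in\R^{n+1}$ consist of the first $n+1$ coordinates of $x$. Let $E$ and $\sigma(\cdot)$ be as in Setting~\ref{set:embed}. Then there are $\theta\in[\lambda^{-a},1]$, a quadratic polynomial $\beta$ on $\R^d$ with coefficients bounded by $\lambda^a$, and a map $\mathbf k\colon\R^d\to\Z^{2n}$, all independent of the forest, and for every forest a convex $1$-Lipschitz function $g\colon\R^d\to\R$ with $|g(0)|\le\lambda^a$, such that
\begin{enumerate}[(i)]
\item for all $x\in[0,1]^d$ with $x'\in E$ it holds that
\[
u^{\lambda,g}(1,x)\le\beta(x)-\theta\ \text{ if }s_\emptyset^{\sigma(x')}=0,\qquad u^{\lambda,g}(1,x)\ge\beta(x)+\theta\ \text{ if }s_\emptyset^{\sigma(x')}\ne0,
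\]
\item every $x\in\R^d$ has a neighborhood on which $g$ depends on the forest only through $P_{\mathbf k(x)}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Take $\cI$ and $G$ from Lemma~\ref{lem:clock}. For large $a$ we have $d\ge n+1+|\cI|$. Let $x''\in\R^\cI$ consist of the $|\cI|$ coordinates of $x$ which follow $x'$. All functions below depend only on $(x',x'')$, and we write $|x|_\circ=\|(x',x'')\|_\infty$. Fix $x\in[0,1]^d$ with $x'\in E$. Let $(\cF_t)$ be the filtration of $B$ and let $W=x'+B'$. For a control $\alpha$ as in \eqref{control} let $X=x+\lambda\int_0^1\alpha_t\,dt+B_1$.

\emph{Step 1: reduction to allocations.} For a number $D$ to be chosen, consider the convex function
\[
g_1(\xi)=G(\xi''/\lambda,\xi')-\frac D\lambda\sum_{\iota\in\cI}\xi''(\iota),\qquad\xi\in\R^d .
\]
Let $\ell_t=1-\sum_\iota\alpha''_t(\iota)\in[0,2]$ and $\ell=\int_0^1\ell_t\,dt$. Define an allocation by
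\[
\hat\alpha_t=(\alpha''_t)^++\big(1-\|(\alpha''_t)^+\|_1\big)e_{(0,0)},
\]
and let $y=\int_0^1\hat\alpha_t\,dt$. Then $\|\hat\alpha_t-\alpha_t''\|_1\le\ell_t$ and $\|\alpha_t'\|_1\le1-\|\alpha''_t\|_1\le\ell_t$. With $Y=(x''+B_1'')/\lambda$, the distance between $(X''/\lambda,X')$ and $(y+Y,W_1)$ is therefore at most $(1+\lambda)\ell$. The regularity of $G$, the Cauchy--Schwarz inequality, and $\ell^2\le2\ell$ give
\[
\E|G(X''/\lambda,X')-G(y+Y,W_1)|\le C_2\sqrt{\E[\ell]},\qquad\E|G(y+Y,W_1)-G(y,W_1)|\le C_3/\lambda,
\]
where $1\le C_2\le\poly(\lambda)$ and $C_3\le\poly(n)$. For large $a$ we have $C_3/\lambda\le0.01$. The linear part of $g_1(X)$ has expectation $D\,\E[\ell]+\beta_3(x)$, where $\beta_3(x)=-D-\frac D\lambda\sum_\iota x''(\iota)$. We choose $D=25C_2^2$, so that $D\,\E[\ell]-C_2\sqrt{\E[\ell]}\ge-0.01$. Conversely, every allocation, extended by zero, is a control with $\ell=0$ and $\hat\alpha=\alpha''$. Hence
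\begin{equation}\label{step1}
\Big|\inf_\alpha\E[g_1(X)]-J(x')-\beta_3(x)\Big|\le0.02 .
\end{equation}

\emph{Step 2: a Lipschitz modification.} There is $C_4\in[1,\poly(\lambda)]$ with $|g_1(\xi)|\le C_4(1+|\xi|_\circ^2)$ for all $\xi$. For $b\ge1$ let $\Gamma=10C_4b^2$, so that $|g_1\circ\clip_{3b}|\le\Gamma$, and let
\begin{equation}\label{g2}
g_2(\xi)=\max\big\{g_1(\clip_{3b}(\xi)),\ 2\Gamma(|\xi|_\circ/b-2)\big\}.
\end{equation}
On $\{|\xi|_\circ<3b\}$ both entries of the maximum are convex. On $\{|\xi|_\circ>5b/2\}$ the function $g_2$ equals the second entry. Thus $g_2$ is locally convex, and hence convex. On $\{|\xi|_\circ\le b\}$ it equals $g_1$. If $|\xi|_\circ>b$, then
\[
|g_2(\xi)-g_1(\xi)|\le\Gamma+2\Gamma|\xi|_\circ/b+2C_4|\xi|_\circ^2\le32C_4|\xi|_\circ^2\le32C_4|\xi|_\circ^4/b^2 .
\]
Since $\E|X|_\circ^4\le\poly(\lambda)$ for all controls, there is $b\le\poly(\lambda)$ such that $\E|g_2(X)-g_1(X)|\le0.01$ for all controls. With this $b$, the function $g_2$ is $C_5$-Lipschitz for some $C_5\in[1,\poly(\lambda)]$.

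\emph{Step 3: conclusion.} Let $g=g_2/C_5$. By \eqref{control}, \eqref{step1}, Step 2, and Lemma~\ref{lem:clock}, the number $C_5u^{\lambda,g}(1,x)-\beta_2(x')-\beta_3(x)$ is at most $0.07$ if $s_\emptyset^{\sigma(x')}=0$, and at least $0.36$ otherwise. So (i) holds with $\beta(x)=(\beta_2(x')+\beta_3(x)+0.2)/C_5$ and $\theta=0.1/C_5$. The asserted bounds on $\theta$, $\beta$, and $g(0)$ hold after enlarging $a$.

The forest enters $g(\xi)$ only through $\Theta(\mathbf v(\clip_{3b}(\xi'')/\lambda))$. Let $\mathbf z(\xi)$ be the $z$-part of this argument, which is continuous in $\xi$. By \eqref{local}, statement (ii) holds with $\mathbf k(\xi)=k(\mathbf z(\xi))$.
\end{proof}

\subsection{Deep neural network approximations for the initial values}

We use the following elementary facts. A computation made of affine maps, maxima, and minima can be written as a network with polynomial overhead, since the identity $x=\max\{x,0\}-\max\{-x,0\}$ carries values through layers (cf.\ \cite[Section 3]{HJKN}). This covers continuous piecewise linear functions of one variable. It also covers Boolean circuits, with the gates $\min$, $\max$, and $x\mapsto1-x$; the resulting network maps inputs in $[0,1]$ to outputs in $[0,1]$.

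\begin{lemma}\label{lem:net}
In Proposition~\ref{prop:embed} let the forest have circuit size at most $\Sigma$, and let $\varepsilon\in(0,1]$. Then there is a network $\mathfrak g$ with $\sup_{\R^d}|g-\cR(\mathfrak g)|\le\varepsilon$ whose size is bounded by a universal polynomial in $d$, $\lambda$, $\Sigma$, and $\varepsilon^{-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The maximum, its second entry, and the clipping in \eqref{g2} are represented exactly. It remains to approximate $g_1$ on a cube of side $\poly(\lambda)$. By \eqref{F}, \eqref{G}, and \eqref{S}, all terms except $\Theta$ are built, in a bounded number of composition steps, from affine maps, squares, the sine, the cosine, and the Euclidean norm of $\R^2$. The univariate functions are approximated by piecewise linear interpolation, and the norm by a maximum of linear forms. Each needs polynomially many pieces.

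We turn to $\Theta(\pi,z)$, where all coordinates are bounded by some $C\le\poly(\lambda)$. Let $\varrho_i=\dist(z_i,\omega\Z)$ and $\varrho=\min_i\varrho_i$. Then
\[
\dist(z,Q_{k(z)})^2=\sum_{i=1}^{2n}\max\{\gamma-\varrho_i,0\}^2,
\]
which is approximated as above. Each bit of the pair $(\sigma,r)$ associated with $k(z)$ is a step function of one coordinate $z_i$. Replace it by a $[0,1]$-valued piecewise linear function with $\poly(\lambda)$ pieces which agrees with it if $|z_i|\le C$ and $\varrho_i\ge\gamma/4$. Feed these numbers into circuits which compute, for all $j$, $p\in\cM$, and $c\in\F$, the indicators of $p(r_j)=c$, of $T^\sigma_{r^{j-1}}(p)=c$, and of $s^\sigma_r=c$. In the definition of the penalty, replace each product $\chi\,\pi_j(p)$ with such an indicator $\chi$ by $\max\{-C\chi,\min\{\pi_j(p),C\chi\}\}$.

We obtain a network function $\widetilde P(\pi,z)$ of polynomial size. It is bounded by some $C'\le\poly(\lambda)$, and it equals $P_{k(z)}(\pi)$ if $\varrho\ge\gamma/4$. We claim that
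\[
\Theta(\pi,z)=\max\big\{P_*(\pi),\ \widetilde P(\pi,z)-\Lambda\dist(z,Q_{k(z)})^2-C'\max\{2-4\varrho/\gamma,0\}\big\}.
\]
For $\varrho\ge\gamma/2$ this is \eqref{local}. For $\varrho<\gamma/2$ the left-hand side is $P_*(\pi)$. The second entry on the right is then at most $P_*(\pi)$: this follows from \eqref{floor} if $\varrho\ge\gamma/4$, and the entry is nonpositive if $\varrho<\gamma/4$. This proves the claim and the lemma.
\end{proof}

\section{Lower bounds for approximations of the PDE}\label{sec:main}

\subsection{An unconditional lower bound for randomized algorithms}

A \emph{local query} at $x$ returns the germ of $g$ at $x$. In particular, it returns $g(x)$, the subdifferential, and all derivatives which exist at $x$. A randomized algorithm chooses each query point, and finally its output, as a measurable function of a random seed and the previous answers. All other computations are free.

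\begin{theorem}\label{thm:alg}
There is a universal constant $c\in(1,\infty)$ with the following property. Let $d\ge\lambda\ge c$, and let $A$ be a randomized algorithm which makes fewer than $2^{\lambda^{1/c}}$ local queries. Then there exists a convex $1$-Lipschitz $g\colon\R^d\to\R$ with
\[
\P\bigl(|A(g)-u^{\lambda,g}(1,0)|\ge\lambda^{-c}\bigr)\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $a$ from Proposition~\ref{prop:embed}, and let $c=4^a$ and $n=\lfloor\lambda^{1/a}\rfloor$. Then $n\ge\max\{2,\lambda^{1/c}\}$ and $d\ge\lambda\ge n^a$. Fix $x\in[0,1]^d$ with $x'\in E$. For $s\in\{0,1\}$ draw the random tree of Lemma~\ref{lem:hide} with root $s$, independently of the seed, and use it for every index $\sigma$. Let $g$ be the function associated with this forest, and let $g^{(s)}=g(x+\cdot)$. Proposition~\ref{prop:embed}(i) gives
\[
u^{\lambda,g^{(0)}}(1,0)\le\beta(x)-\theta,\qquad u^{\lambda,g^{(1)}}(1,0)\ge\beta(x)+\theta .
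\]

All these trees have the same tests. By Proposition~\ref{prop:embed}(ii), the answer to a local query is determined by one leaf, whose position is determined by the query point. We may thus regard $A$ as an algorithm which reads fewer than $2^n$ leaves. Fix its seed. The event that it sees a given sequence of answers is the event that a fixed set of fewer than $2^n$ leaves takes fixed values. By Lemma~\ref{lem:hide}, its probability does not depend on $s$. Hence $A(g^{(0)})$ and $A(g^{(1)})$ have the same law.

This law gives mass at least $1/2$ to one of the intervals $[\beta(x),\infty)$ and $(-\infty,\beta(x))$. In the first case the error is at least $\theta\ge\lambda^{-c}$ with probability at least $1/2$ for $s=0$. In the second case the same holds for $s=1$. Averaging over the finitely many trees yields a deterministic function with this property.
\end{proof}

\begin{remark}\label{rem}
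For $\lambda=(\ln d)^{2c}$ and large $d$, Theorem~\ref{thm:alg} demands $2^{(\ln d)^2}$ queries for the accuracy $(\ln d)^{-2c^2}$. Moreover, if $u$ solves \eqref{pde}, then $U(t,x)=u(t,\lambda x)/\lambda$ solves
\[
\partial_tU=\lambda^{-2}\Delta U-\|\nabla U\|_\infty,
\]
and this scaling preserves convexity and Lipschitz constants. The theorem therefore also applies to the fixed nonlinearity $\|\cdot\|_\infty$ with the small viscosity $\lambda^{-2}$, although the problem with viscosity zero is a convex program in $\R^d$.
\end{remark}

\subsection{Deep neural network approximations and polynomial space}

A network of size at most $s$ has at most $s$ layers, and each layer magnifies values and errors by a factor of at most $1+se^s$. On inputs bounded by $e^s$ it can therefore be evaluated up to an error $e^{-s}$ in fixed-point arithmetic with a number of bits polynomial in $s$, and hence by a Boolean circuit of size polynomial in $s$. This is our only use of the bound on the weights.

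The next lemma is standard (cf.\ \cite{Lip,BFNW}). We include the short proof of the form we need.

\begin{lemma}[A language which is hard on average]\label{lem:avg}
There is $\mathcal L\in\PSPACE$ with the following property. If for all large $k$ a circuit of size polynomial in $k$ decides $\mathcal L$ on all but a fraction $1/(4k)$ of $\{0,1\}^k$, then $\PSPACE\subseteq\Ppoly$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Fix a $\PSPACE$-complete language. For $m\ge2$ let $f_m$ be the multilinear extension of its indicator function on $\{0,1\}^m$ to $\mathbb K^m$. Here $\mathbb K$ is the field with $2^m$ elements, represented through the lexicographically first irreducible polynomial. The function $f_m$ can be computed in polynomial space. For $1\le i\le m$, let a word of length $m^2+i$ belong to $\mathcal L$ if its first $m^2$ bits encode a point $\xi\in\mathbb K^m$ such that the $i$-th bit of $f_m(\xi)$ is $1$. No other words belong to $\mathcal L$.

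Given the assumed circuits, fix the unused input bits in the best way. This yields circuits of polynomial size which compute $f_m$ outside a fraction $m/(4(m^2+1))$ of $\mathbb K^m$. For any $\xi$, choose $\xi'\in\mathbb K^m$ uniformly. The polynomial $t\mapsto f_m(\xi+t\xi')$ has degree at most $m$, so $f_m(\xi)$ is obtained by interpolation from $m+1$ nonzero values of $t$. Each of the points $\xi+t\xi'$ is uniform. The failure probability is thus at most $m(m+1)/(4(m^2+1))<1/3$. A majority vote over $O(m)$ repetitions reduces it below $2^{-m}$, and then one choice of the random bits works for all $\xi\in\{0,1\}^m$.
\end{proof}

\begin{lemma}[An upper bound]\label{lem:upper}
Assume $\PSPACE\subseteq\Ppoly$. Let $(\lambda_d)_{d\in\N}\subseteq(0,\infty)$ grow at most polynomially, and let $g_d\colon\R^d\to\R$, $d\in\N$, be $1$-Lipschitz functions which satisfy \eqref{data} for some $\kappa$ and some networks. Then \eqref{goal} holds for some $\eta$ and some networks.
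\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Write $\lambda=\lambda_d$ and $u=u^{\lambda,g_d}(1,\cdot)$. In this proof, polynomial means polynomial in $d$ and $\varepsilon^{-1}$. Divide $[0,1]$ into $m$ equal intervals. Replace a control on each interval by its mean over the preceding interval, and by $0$ on the first interval. Then round its coordinates towards zero to multiples of $1/m$. The new control takes values in $\mathcal A=\{\alpha\in m^{-1}\Z^d\colon\|\alpha\|_1\le1\}$, and the cost in \eqref{control} changes by at most $\lambda(1+d)/m$.

Next divide $\R$ into $Q$ intervals of equal probability under the law of a coordinate of $B_{1/m}$, and choose a dyadic point in each. If $Q$ is a sufficiently large power of $m$, the points can be chosen with polynomially many bits and so that rounding to them has mean error at most $m^{-2}$. Rounding all coordinates of all increments of $B$ changes the cost by at most $d/m$. Let $\xi$ be a rounded increment. By backward induction, the value of the resulting problem is $U_0(x)$, where
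\[
U_m=g_d,\qquad U_{j-1}(x)=\min_{\alpha\in\mathcal A}\E\big[U_j(x+\lambda\alpha/m+\xi)\big].
\]
Thus $\sup|u-U_0|\le\varepsilon/4$ for some polynomial $m$.

Replace $\lambda$ by a dyadic approximation, $x\in[0,1]^d$ by a point of a grid with inverse polynomial mesh, and $g_d$ by a circuit which evaluates $\mathfrak g_{d,\varepsilon/16}$ in fixed-point arithmetic. With polynomially many bits this changes $U_0(x)$ by at most $\varepsilon/4$. The recursion has depth $m$ and can be evaluated depth first, in exact rational arithmetic, in polynomial space. Its input consists of the grid point, the circuit, and the parameters above. By hypothesis, the bits of the result are computed by a circuit of polynomial size.

We write this circuit as a network. The bits of the grid point are obtained from $x$ by piecewise linear functions which are exact outside a set of measure $\varepsilon'$ and have slopes polynomial in $d$, $\varepsilon^{-1}$, and $1/\varepsilon'$. We clip the output at $C=\kappa d^\kappa+\lambda+3\sqrt d$, which bounds $|u|$ on $[0,1]^d$. Keeping enough output bits, the error is at most $3\varepsilon/4$ outside the exceptional set and at most $2C$ on it. The choice $\varepsilon'=\varepsilon^2/(16C^2)$ gives \eqref{goal}.
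\end{proof}

\begin{theorem}\label{thm:net}
Let $\delta\in(0,1]$ and let $d^\delta\le\lambda_d\le d^{1/\delta}$ for all $d\in\N$. Then there exist convex $1$-Lipschitz functions $g_d\colon\R^d\to\R$, $d\in\N$, which satisfy \eqref{data} for some $\kappa$ and some networks, and for which the following statements are equivalent:
\begin{enumerate}[(i)]
\item there exist $\eta\in(0,\infty)$ and networks $\Psi_{d,\varepsilon}$ which satisfy \eqref{goal} for all $d\in\N$, $\varepsilon\in(0,1]$;
\item $\PSPACE\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $\mathcal L$ from Lemma~\ref{lem:avg}, $b$ from Lemma~\ref{lem:shen}, and $a$ from Proposition~\ref{prop:embed}. Let $n_d=\lfloor d^{\delta/a}\rfloor$ and $k_d=\lfloor n_d^{1/b}\rfloor$. If $k_d<2$, let $g_d=0$. Otherwise let $g_d$ be the function which Proposition~\ref{prop:embed}, with $\lambda=\lambda_d$, associates with the forest of Lemma~\ref{lem:shen} for $k=k_d$ and $n=n_d$. Lemma~\ref{lem:net} gives \eqref{data}, and Lemma~\ref{lem:upper} shows that (ii) implies (i).

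Assume (i) and let $k\ge2$. The sequence $(k_d)$ starts at $1$ and increases in steps of at most $1$. So there is a $d$, at most polynomial in $k$, with $k_d=k$. Write $n=n_d$ and $u=u^{\lambda_d,g_d}(1,\cdot)$. Take $\theta\ge d^{-a/\delta}$ and $\beta$ from Proposition~\ref{prop:embed}. Let $\varepsilon=\theta/(6k)$ and $\psi=\cR(\Psi_{d,\varepsilon})$. The size of $\Psi_{d,\varepsilon}$ is polynomial in $k$.

The set $\widehat E=\{x\in[0,1]^d\colon x'\in E\}$ has measure $(1-2\gamma/\omega)^n\ge1/2$. For $x\in\widehat E$ with $\sigma(x')=0$ and for $\sigma\in\{0,1\}^n$, let $x^\sigma$ be obtained from $x$ by adding $\sigma/2$ to $(x'_1,\dots,x'_n)$. Since $1/2\in\omega\Z$, these $2^n$ translations map $\{x\in\widehat E\colon\sigma(x')=0\}$ onto sets which partition $\widehat E$, and $x^\sigma$ selects the tree with index $\sigma$. By \eqref{goal} there is therefore a point $x$ with
\[
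2^{-n}\sum_{\sigma\in\{0,1\}^n}|u(x^\sigma)-\psi(x^\sigma)|^2\le2\varepsilon^2 .
\]
By Markov's inequality, $|u(x^\sigma)-\psi(x^\sigma)|\le\theta/2$ for all but a fraction $8\varepsilon^2/\theta^2\le1/(4k)$ of the words $\sigma$. For these $\sigma$, Proposition~\ref{prop:embed}(i) shows that $\psi(x^\sigma)-\beta(x^\sigma)$ is at least $\theta/2$ if $(\sigma_1,\dots,\sigma_k)\in\mathcal L$, and at most $-\theta/2$ otherwise.

Round $x$, the parameters of $\Psi_{d,\varepsilon}$, and the coefficients of $\beta$ to polynomially many bits. This gives a circuit of size polynomial in $k$ which computes $\psi(x^\sigma)-\beta(x^\sigma)$ from $\sigma$ up to an error $\theta/4$. Fixing $\sigma_{k+1},\dots,\sigma_n$ in the best way and taking the sign, we decide $\mathcal L$ on all but a fraction $1/(4k)$ of $\{0,1\}^k$. Lemma~\ref{lem:avg} now yields (ii).
\end{proof}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:alg} and~\ref{thm:net} with $\lambda=\lambda_d=d^\delta$ and a sufficiently large $\kappa$.

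\end{document}
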